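# Convex functions that stay essentially smooth under every affine substitution

Claude

*Autonomous unpublished manuscript*

## Summary

An essentially smooth convex function $E$ stays essentially smooth under an affine substitution $M$ if the range of $M$ meets ${\rm ri}({\rm dom}\,E)$. This condition cannot be dropped in general. We ask which convex sets are the domains of functions that never need it.

There is no obstruction at all. Every proper, lower semicontinuous, convex function $f$ on $\mathbb R^n$ is a uniform limit of functions $E$ of the same kind, with the same domain, for which every proper concatenation $E\circ M$ is essentially smooth on the affine hull of its domain. The functions $E$ can be taken real analytic on the relative interior of every face of ${\rm dom}\,f$. They can also be taken strictly convex, unless $f$ is finite and affine on some line.

The answer changes if we demand continuity on a compact convex set $C$. The typical continuous convex function on $C$ has the property exactly when the set of pairs $(x,y)$ for which $x$ is an endpoint of the chord through $x$ and $y$ is an $F_\sigma$-set. There is a convex body in $\mathbb R^3$ on which no continuous convex function has the property.

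## 1 Introduction and overview

### 1.1 Definitions, notations and conventions

We write $|\cdot|$ for the Euclidean norm and $\Gamma_0(\mathbb R^n)$ for the proper, convex, lower semicontinuous (lsc) functions on $\mathbb R^n$. The one-sided directional derivative is $E'(x;v)=\inf_{s>0}(E(x+sv)-E(x))/s$.

Essential smoothness of $H\in\Gamma_0(\mathbb R^m)$ always refers to $A={\rm aff}({\rm dom}\,H)$. By [13, Theorems 25.1 and 26.1] it means that $H|_A$ is differentiable on ${\rm ri}({\rm dom}\,H)$ and has no subgradient at any other point.

**Definition 1.1.** A function $E\in\Gamma_0(\mathbb R^n)$ is **hereditarily essentially smooth** iff $E\circ M$ is essentially smooth for every affine mapping $M:\mathbb R^m\to\mathbb R^n$ whose range meets ${\rm dom}\,E$. It is **hereditarily Legendre** iff it is in addition strictly convex on ${\rm dom}\,E$.

Faces of a convex set $D$ are nonempty and need not be closed. We use the following facts, cf. [13, §18].

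- Each $x\in D$ lies in the relative interior of exactly one face $F(x)$, the smallest face containing $x$. We denote its dimension by $d(x)$ and the subspace parallel to ${\rm aff}\,F(x)$ by $L(x)$.
- A point $y\in D$ belongs to $F(x)$ iff $x+s(x-y)\in D$ for some $s>0$.
- Every face fulfills $F=D\cap{\rm aff}\,F$, and $d(x)<\dim F$ for $x\in F\setminus{\rm ri}\,F$.

We call $(x,y)\in D^2$ an **end pair** iff $y\notin F(x)$. Equivalently, $x\ne y$ and $x$ is an endpoint of the intersection of $D$ with the line through $x$ and $y$. With $z=(x+y)/2$ the facts above give
$$(x,y)\text{ is an end pair}\iff x\in F(z)\setminus{\rm ri}\,F(z).\tag{1}$$
In particular $d(x)<d(z)$ for end pairs.

### 1.2 Motivation from image restoration

Data terms in image restoration, and the objectives of their dual problems, often have the form $E\circ M$. In his study of their solver sets, Ciak shows that essential smoothness passes from $E$ to $E\circ M$ if the range of the linear mapping $M$ meets ${\rm ri}({\rm dom}\,E)$ [5, Theorem 4.3.12].

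He then tests this condition with $M(z)=(z_1,0)$ and $0<\alpha<1/2$ [5, Example 4.3.13]. For $-z_2^\alpha$ on the closed upper half plane the conclusion survives without the condition. For $-(z_1z_2)^\alpha$ on the closed quadrant it fails.

The second function can be repaired by subtracting $\sqrt{z_1}+\sqrt{z_2}$. A general domain, however, may have uncountably many faces, which accumulate on each other and need not be exposed. This leads to two questions.

1. Can every convex function be repaired by a uniformly small change?
2. Can this be done without losing continuity at the boundary?

### 1.3 Contributions

**Approximation on all faces at once.** Theorem 3.1 answers the first question positively for all $f\in\Gamma_0(\mathbb R^n)$, with functions that are real analytic on the relative interior of every face. Consequently, the domains of hereditarily Legendre functions are exactly the nonempty convex $F_\sigma$-sets.

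The closest earlier result known to us is Azagra's [1, Theorem 1]: a convex function on an *open* convex set is a uniform limit of real analytic convex functions. Theorem 3.1 contains this as its statement about the face of highest dimension. Ball and Horner [2] extend a closed convex function from a hyperplane to a half-space, with smoothness in the open half-space. Neither result gives smoothness or steepness inside boundary faces.

Special hereditarily Legendre functions are familiar, for instance the negative entropies on the orthant and on the positive semidefinite cone. Vysotsky [15] studies strict convexity of Cramér rate functions by a recursion over faces.

Our construction borrows several ideas:

- decreasing thresholds, from [1];
- analytic approximations defined implicitly by a series, from Deville, Fonf and Hájek [6];
- the symmetric regions of Macbeath [11];
- the description of closed convex hulls by Benoist and Hiriart-Urruty [3].

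The main new point is that uncountably many faces can be smoothed separately without destroying lower semicontinuity.

**Continuity up to the boundary.** Continuity on a compact domain is a standard demand in the theory of Bregman functions, cf. [12]. Theorem 4.4 answers the second question negatively, already in $\mathbb R^3$. Theorem 4.1 shows that the typical continuous convex function on a compact convex set is hereditarily Legendre iff the end pairs form an $F_\sigma$-set. This holds for all planar and all semialgebraic compact convex sets.

Typical smoothness and strict convexity are classical, cf. [7, 9], and typical singularities on a cube are studied in [4]. What we add is the exact condition for steepness along all chords.

### 1.4 Overview

Section 2 translates Definition 1.1 into conditions on faces. Section 3 proves the approximation theorem, and Section 4 treats continuous functions. Three verifications are placed in the Appendix.

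## 2 Hereditary essential smoothness and the faces of the domain

**Lemma 2.1.** *Let $E\in\Gamma_0(\mathbb R^n)$ and $D={\rm dom}\,E$. Then $E$ is hereditarily essentially smooth iff both of the following hold:*

*a) $E|_{{\rm ri}\,F}$ is differentiable for every face $F$ of $D$;*

*b) $E'(x;y-x)=-\infty$ for every end pair $(x,y)$ of $D$.*

*Proof.* Let $E$ be hereditarily essentially smooth. Taking for $M$ a parametrization of ${\rm aff}\,F$ gives a). For b) take $M(t)=x+t(y-x)$. The domain of $E\circ M$ contains $[0,1]$ and has left endpoint $0$. A finite right derivative at $0$ would be a subgradient there, which is excluded.

Conversely assume a) and b), and let $D'=M^{-1}(D)$ be nonempty. Every segment of $D'$ ending in a point $u\in{\rm ri}\,D'$ can be prolonged beyond $u$. Hence $M(D')\subseteq F(Mu)$, and so $F(Mu)$ is one and the same face $F$ for all $u\in{\rm ri}\,D'$. Thus $M$ maps ${\rm ri}\,D'$ into ${\rm ri}\,F$, and $E\circ M$ is differentiable on ${\rm ri}\,D'$.

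Let now $u\in D'\setminus{\rm ri}\,D'$ and $u_0\in{\rm ri}\,D'$. The segment from $u_0$ to $u$ cannot be prolonged beyond $u$ in $D'$, so $(Mu,Mu_0)$ is an end pair. By b) we have $(E\circ M)'(u;u_0-u)=-\infty$. Hence there is no subgradient at $u$. ∎

For such functions, the localization of minimizers in [5, Lemma B.6] has a version without any condition on relative interiors.

**Corollary 2.2.** *Let $E$ be hereditarily essentially smooth, and let $G:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be convex with ${\rm dom}\,E\cap{\rm dom}\,G\neq\emptyset$. Let $F$ be the smallest face of ${\rm dom}\,E$ containing this intersection. Then ${\rm argmin}(E+G)\subseteq{\rm ri}\,F$.*

*Proof.* Let $x$ be a minimizer and $y$ a point of the intersection. If $y\notin F(x)$, then b) gives $(E+G)'(x;y-x)=-\infty$, which is impossible. Hence $F(x)=F$. ∎

## 3 Approximation by hereditarily essentially smooth functions

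**Theorem 3.1.** *For every $f\in\Gamma_0(\mathbb R^n)$ and $\varepsilon>0$ there is an $E\in\Gamma_0(\mathbb R^n)$ with $f-\varepsilon\le E\le f$ such that:*

*i) $E$ is hereditarily essentially smooth.*

*ii) $E|_{{\rm ri}\,F}$ is real analytic for every face $F$ of ${\rm dom}\,f={\rm dom}\,E$.*

*iii) If there is no line on which $f$ is finite and affine, then these restrictions have positive definite Hessians and $E$ is hereditarily Legendre.*

We first draw the consequence for domains.

**Corollary 3.2.** *A nonempty set $D\subseteq\mathbb R^n$ is the domain of a hereditarily Legendre function iff it is a convex $F_\sigma$-set.*

*Proof.* The domain of $E\in\Gamma_0(\mathbb R^n)$ is convex and is the union of the closed sets $\{E\le j\}$.

Conversely let $D$ be convex and the union of compact sets $K_1\subseteq K_2\subseteq\cdots$. The function $\psi(x)=|x|^2+\inf\{j:x\in K_j\}$ is proper, lsc and of superlinear growth. The convex hull $f$ of such a function is proper and lsc [14, Corollary 3.47]. Its domain is $D$, and $f\ge|\cdot|^2$. Now apply Theorem 3.1. ∎

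The proof of the theorem runs through the dimensions $k=1,\dots,n$ of the faces. The next three subsections carry out one step, and the fourth completes the induction.

### 3.1 Setting and a steep minorant

Fix $g\in\Gamma_0(\mathbb R^n)$ with domain $D$, and fix $k\in\{1,\dots,n\}$. For $(x,t)\in{\rm epi}\,g$ put
$$V(x,t)=\{v:\ |v|\le1,\ g(x+v)\le t,\ g(x-v)\le t\},$$
$$w(x,t)=\frac1n\,\min_{(u_\nu)}\ \sum_{\nu=1}^{n-k+1}\ \max_{v\in V(x,t)}\langle u_\nu,v\rangle .$$
The minimum runs over all orthonormal systems of $n-k+1$ vectors.

**Lemma 3.3.** *The function $w:{\rm epi}\,g\to[0,1]$ is concave and upper semicontinuous. It vanishes if $d(x)<k$. It is positive if $d(x)\ge k$ and $t>g(x)$.*

*Proof.* The triples $(x,t,v)$ with $v\in V(x,t)$ form a closed convex set on which $v$ is bounded. So each inner maximum is concave and upper semicontinuous, and $w$ inherits both properties.

The set $V(x,t)$ is symmetric. Therefore $w(x,t)=0$ iff $V(x,t)$ is orthogonal to $n-k+1$ orthonormal vectors, that is, iff its span has dimension less than $k$. Always $V(x,t)\subseteq L(x)$. For $t>g(x)$ it spans $L(x)$, because $g$ is continuous on ${\rm ri}\,F(x)$. ∎

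Until the end of Subsection 3.3 we fix $\varepsilon>0$ and assume
$$g\ge 1+\varepsilon+|\cdot|.\tag{2}$$
Define
$$\check g(x)=\inf\big\{t-\varepsilon\sqrt{w(x,t)}:\ (x,t)\in{\rm epi}\,g\big\}.$$

**Lemma 3.4.** *We have $\check g\in\Gamma_0(\mathbb R^n)$ and $g-\varepsilon\le\check g\le g$. For points of $D$ the following hold:*

*i) $\check g(x)=g(x)$ iff $d(x)<k$.*

*ii) $\check g'(x;y-x)=-\infty$ if $d(x)<k\le d(y)$.*

*iii) Let $x_j\to x$ with $d(x_j)=d(x)=k$. If $g(x_j)$ is bounded and $g(x_j)-\check g(x_j)\ge\gamma>0$, then $L(x_j)\to L(x)$ in the Grassmannian.*

*Proof.* The bounds are clear. The function $t-\varepsilon\sqrt w$ is convex and lsc on the closed convex set ${\rm epi}\,g$, and $t$ is bounded on each of its lower level sets. Hence the infimum is attained for $x\in D$, and $\check g$ is convex and lsc.

i) and ii). If $d(x)<k$, then $\check g(x)=g(x)$ by Lemma 3.3. Let $d(y)\ge k$ and $c=w(y,g(y)+1)>0$. For every $x\in D$ and $s\in[0,1]$, concavity of $w$ gives
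$$\check g(x+s(y-x))\le g(x)+s\,(g(y)+1-g(x))-\varepsilon\sqrt{sc}.$$
For $x=y$ and small $s>0$ this yields $\check g(y)<g(y)$. For $d(x)<k$ it yields ii).

iii) Suppose a subsequence of $L(x_j)$ tends to $L'\ne L(x)$. Then $\dim(L'\cap L(x))<k$, so there is an orthonormal system $u_1,\dots,u_{n-k+1}$ orthogonal to $L'\cap L(x)$.

Let $t_j$ attain the infimum for $x_j$. The $t_j$ are bounded, and $\varepsilon\sqrt{w(x_j,t_j)}=t_j-\check g(x_j)\ge\gamma$. Along a further subsequence we therefore have $t_j\to t$, a fixed index $\nu$, and vectors $v_j\in V(x_j,t_j)$ with $v_j\to v$ and $\langle u_\nu,v_j\rangle\ge(\gamma/\varepsilon)^2$.

Then $v\in L'$. Lower semicontinuity gives $g(x\pm v)\le t$, so also $v\in L(x)$. This contradicts $\langle u_\nu,v\rangle>0$. ∎

### 3.2 Smoothing on a single face

For $i\ge1$ put $g_i=2^{-i}g+(1-2^{-i})\check g$. These functions belong to $\Gamma_0(\mathbb R^n)$ and decrease to $\check g$.

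We identify an affine function $\ell$ on $\mathbb R^n$ with its coefficient vector in $\mathbb R^{n+1}$, whose Euclidean norm we denote by $\|\ell\|$. By (2),
$$|\ell(y)|\le\|\ell\|(1+|y|)\le\|\ell\|\,g_i(y)\qquad(y\in D).\tag{3}$$
Let $\mu_i$ be the uniform probability measure on $\{\|\ell\|<i\}$. Choose $N_i>0$ with
$$2^{-i}\,(4^{-i}/i)^{n+1}\exp(4^{-i}N_i)>1.\tag{4}$$
These choices do not depend on any face.

Let $F$ be a $k$-dimensional face of $D$ and $A={\rm aff}\,F$. Put
$$\Lambda_i(A)=\{\ell:\ \|\ell\|<i,\ \ \ell\le(1-\delta)g_i\text{ on }A\text{ for some }\delta\in(0,1)\}.$$
The inequality is required only on $A$. By (3), the set $\Lambda_i(A)$ is open and contains the open unit ball. For $(y,t)\in A\times\mathbb R$ define
$$Z_A(y,t)=\sum_{i\ge1}2^{-i}\int_{\Lambda_i(A)}e^{N_i(\ell(y)-t)}\,d\mu_i(\ell)\in(0,+\infty].$$
This function is convex, and lsc by Fatou's lemma. It is nonincreasing in $t$ and tends to $+\infty$ as $t\to-\infty$. Hence there is a convex function $h_A:A\to\mathbb R\cup\{+\infty\}$ with
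$$h_A(y)\le t\iff Z_A(y,t)\le1.\tag{5}$$

**Lemma 3.5.** *We have $\check g\le h_A\le g_1$ on $F$. On ${\rm ri}\,F$ the function $h_A$ is real analytic with positive definite Hessian.*

*Proof.* 1. For $y\in F$ and $\ell\in\Lambda_i(A)$ we have $\ell(y)\le g_1(y)$. Thus $Z_A(y,g_1(y))\le1$, which is the upper bound.

2. We show that $h_A(x)>\check g(x)$ for $x\in{\rm ri}\,F$. Choose affine functions $a$ and $b$ with $a\le g$ and $b\le\check g$ on $A$, and with equality at $x$. The functions $a_i=2^{-i}a+(1-2^{-i})b$ have bounded norms and support $g_i|_A$ at $x$.

Let $B_i$ be the open ball of radius $4^{-i}$ around $(1-2\cdot4^{-i})a_i$. By (3), every $\ell\in B_i$ fulfills
$$\ell\le(1-4^{-i})g_i\ \text{ on }A,\qquad \ell(x)\ge(1-3\cdot4^{-i})g_i(x).$$
For large $i$ we thus have $B_i\subseteq\Lambda_i(A)$ and $\mu_i(B_i)=(4^{-i}/i)^{n+1}$. Now (4) gives $Z_A(x,t_i)>1$ for
$$t_i=(1-3\cdot4^{-i})g_i(x)-4^{-i}=\check g(x)+2^{-i}\big(g(x)-\check g(x)\big)-O(4^{-i}).$$
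By Lemma 3.4 i) we obtain $h_A(x)>t_i>\check g(x)$ for large $i$.

For arbitrary $y\in F$ and $0<s<1$ it follows that
$$\check g(y+s(x-y))\le(1-s)h_A(y)+sh_A(x).$$
Letting $s\to0$ gives $\check g(y)\le h_A(y)$.

3. By step 2, the graph of $h_A|_{{\rm ri}\,F}$ lies in
$$\Omega=\{(y,t):\ y\in{\rm ri}\,F,\ t>\check g(y)\},$$
an open subset of $A\times\mathbb R$. For $(y,t)\in\Omega$ we have $g_i(y)<t$ for all large $i$, and then the $i$-th term of $Z_A(y,t)$ is at most $2^{-i}$. So $Z_A$ is finite on $\Omega$. Hence it is real analytic there and may be differentiated under the sum and the integral, see Detail 1.

On $\Omega$ we have $\partial_tZ_A<0$, and $Z_A(y,h_A(y))=1$ by continuity. The implicit function theorem shows that $h_A$ is real analytic on ${\rm ri}\,F$.

Let $v\ne0$ be parallel to $A$ and $p=h_A'(y;v)$. Differentiating $Z_A(y,h_A(y))=1$ twice in direction $v$ gives
$$-\partial_tZ_A\cdot D^2h_A(y)[v,v]=\sum_i2^{-i}N_i^2\int_{\Lambda_i(A)}\big(\langle\nabla\ell,v\rangle-p\big)^2e^{N_i(\ell(y)-h_A(y))}\,d\mu_i(\ell).$$
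The right-hand side is positive, since $\Lambda_1(A)$ contains a ball. ∎

### 3.3 Gluing the faces together

Define $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ by
$$h(x)=\begin{cases}h_{{\rm aff}\,F(x)}(x)&\text{if }x\in D\text{ and }d(x)=k,\\ g(x)&\text{otherwise.}\end{cases}$$
Then $\check g\le h\le g$. On a $k$-dimensional face $F$ we have $h=h_{{\rm aff}\,F}$ throughout, because $\check g=g_1=g$ on $F\setminus{\rm ri}\,F$. So $h$ is convex on every face of dimension at most $k$. It need not be convex on $D$.

**Lemma 3.6.** *The function $h$ is lsc at every $x\in D$ with $d(x)\le k$.*

*Proof.* For $d(x)<k$ this follows from $h\ge\check g$ and $h(x)=\check g(x)$.

Let $d(x)=k$, and suppose that $x_j\to x$ with $h(x_j)\le t<h(x)$. Since $h(x)\le g(x)\le\liminf g(x_j)$, there is a $\gamma>0$ with $g(x_j)-h(x_j)\ge\gamma$ for large $j$. For these $j$,
$$d(x_j)=k,\qquad g(x_j)-\check g(x_j)\ge\gamma,\qquad g(x_j)\le t+\varepsilon .$$
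Lemma 3.4 iii) gives $L(x_j)\to L(x)$.

Put $A_j=x_j+L(x_j)$ and $A=x+L(x)$. Each $\ell\in\Lambda_i(A)$ then belongs to $\Lambda_i(A_j)$ for all large $j$, see Detail 2. Fatou's lemma and (5) yield
$$Z_A(x,t)\le\liminf_j Z_{A_j}(x_j,t)\le1 .$$
So $h(x)\le t$, a contradiction. ∎

**Proposition 3.7.** *The greatest lsc convex minorant $H$ of $h$ fulfills $g-\varepsilon\le H\le g$. It agrees with $g$ on all faces of dimension less than $k$. For every face $F$ of dimension $k$:*

*i) $H|_{{\rm ri}\,F}$ is real analytic with positive definite Hessian;*

*ii) $H'(x;z-x)=-\infty$ for $x\in F\setminus{\rm ri}\,F$ and $z\in{\rm ri}\,F$.*

*Proof.* Clearly $\check g\le H\le h\le g$. We claim that $H=h$ on every face $F$ of dimension at most $k$.

Let $x\in F$. By Carathéodory's theorem [13, Corollary 17.1.5] there are convex combinations of points $x^j_\nu\in D$ with
$$\sum_{\nu=0}^n\lambda^j_\nu x^j_\nu\to x,\qquad\sum_{\nu=0}^n\lambda^j_\nu h(x^j_\nu)\to H(x).$$
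Since $h\ge|\cdot|$, we may assume that all the sequences $\lambda^j_\nu$, $\lambda^j_\nu x^j_\nu$ and $\lambda^j_\nu h(x^j_\nu)$ converge.

Let $I$ be the set of indices with $\lambda_\nu=\lim_j\lambda^j_\nu>0$. For $\nu\in I$ the limits $x_\nu=\lim_j x^j_\nu$ and $\eta_\nu=\lim_j h(x^j_\nu)$ exist. Moreover $g(x_\nu)\le\eta_\nu+\varepsilon$, so $x_\nu\in D$. Put
$$y=\sum_{\nu\in I}\lambda_\nu x_\nu,\qquad v=\lim_j\sum_{\nu\notin I}\lambda^j_\nu x^j_\nu,\qquad\beta=\lim_j\sum_{\nu\notin I}\lambda^j_\nu h(x^j_\nu).$$
Then $y\in D$, $x=y+v$ and $H(x)=\sum_{\nu\in I}\lambda_\nu\eta_\nu+\beta$.

Fix $s>1$. For large $j$, form the convex combination that gives weight $s\lambda^j_\nu$ to $x^j_\nu$ for $\nu\notin I$, and the remaining weight to $y$. These points tend to $y+sv$. Since $g$ is convex and lsc and $g\le h+\varepsilon$, we obtain
$$g(y+sv)\le g(y)+s\beta .$$

Now $x=(1-1/s)y+(1/s)(y+sv)$, and $F$ is a face. So $y$, $y+sv$ and all $x_\nu$ with $\nu\in I$ lie in $F$. Lemma 3.6 gives $h(x_\nu)\le\eta_\nu$. Convexity of $h$ on $F$ therefore yields
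$$h(x)\le\Big(1-\frac1s\Big)\sum_{\nu\in I}\lambda_\nu\eta_\nu+\frac{g(y)}s+\beta .$$
Letting $s\to\infty$ proves the claim.

The claim and Lemma 3.5 give everything except ii). For ii), note that $H\le g_1$ on $F$ with equality at $x$. By Lemma 3.4 ii),
$$H'(x;z-x)\le\tfrac12\big(g(z)-g(x)\big)+\tfrac12\,\check g'(x;z-x)=-\infty .\qquad ∎$$

### 3.4 Proof of Theorem 3.1

1. Assume first that $f\ge c|\cdot|-b$ with $c>0$. After multiplying $f$ and $\varepsilon$ by $1/c$ and adding a constant to $f$, we have $f\ge1+\varepsilon+|\cdot|$.

Put $f_0=f$. For $k=1,\dots,n$ let $f_k$ be the function $H$ obtained from $g=f_{k-1}$, with $\varepsilon/n$ in place of $\varepsilon$. Assumption (2) holds at every step.

The function $E=f_n$ fulfills $f-\varepsilon\le E\le f$ and agrees with $f_k$ on all faces of dimension at most $k$. So it has both properties of Proposition 3.7 on every face of positive dimension. By (1) and Lemma 2.1 it is hereditarily essentially smooth. Every open segment of ${\rm dom}\,E$ lies in the relative interior of one face, so $E$ is strictly convex.

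2. For general $f$ choose $p\in{\rm ri}({\rm dom}\,f^*)$, and let $X$ be the subspace parallel to ${\rm aff}({\rm dom}\,f^*)$. The function
$$\phi(x)=f(x)-\langle p,x\rangle=\sup_{q\in{\rm dom}\,f^*}\big(\langle q-p,x\rangle-f^*(q)\big)$$
depends only on the orthogonal projection $\pi x$ of $x$ onto $X$. Since $f^*$ is bounded near $p$ in $p+X$, we have $\phi\ge c|\cdot|-b$ on $X$ for some $c>0$ and $b$.

If $X=\{0\}$, take $E=f$. Otherwise apply step 1 to $\phi|_X$ to obtain $E_1$, and put $E=E_1\circ\pi+\langle p,\cdot\rangle$. Property i) is inherited by Definition 1.1. Property ii) holds because the faces of ${\rm dom}\,E$ are the sets $F+X^\perp$, where $F$ is a face of ${\rm dom}\,E_1$. Under the assumption of iii) we have $X^\perp=\{0\}$, so iii) follows from step 1. ∎

## 4 Continuous functions from a topological point of view

The first subsection describes the typical continuous convex function. The second presents two exceptional convex bodies.

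Let $C\subseteq\mathbb R^n$ be nonempty, compact and convex. Let $\mathcal X(C)$ be the complete metric space of continuous convex functions on $C$, with the supremum distance. Its members are extended by $+\infty$ outside $C$.

We call a member **smooth** iff it is the restriction to $C$ of a convex $C^1$-function on $\mathbb R^n$. Smooth members are dense, since Moreau envelopes converge uniformly on $C$ by Dini's theorem.

Let $P$ be the set of end pairs of $C$. Its complement in $C^2$ is the union of the closed sets $\{(x,y):x+(x-y)/m\in C\}$, so $P$ is a $G_\delta$-set. Put
$$s_f(x,y)=f'(x;y-x).$$
This slope is additive in $f$ and at most $f(y)-f(x)$. As an infimum of difference quotients, it is upper semicontinuous on $\mathcal X(C)\times C^2$. In particular, a strict upper bound for $s_f$ on a compact set is an open condition on $f$.

### 4.1 The typical function

**Theorem 4.1.** *i) If $P$ is an $F_\sigma$-set, the hereditarily Legendre functions are residual in $\mathcal X(C)$.*

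*ii) Otherwise the hereditarily essentially smooth functions are meagre in $\mathcal X(C)$.*

The proof is preceded by a remark on the assumption and by a lemma.

**Remark 4.2.** For a fixed face $F$, the end pairs with midpoint in ${\rm ri}\,F$ form an $F_\sigma$-set by (1). So case i) occurs whenever $C$ has only countably many faces of positive dimension. This covers polytopes, strictly convex bodies and all planar $C$. Case i) also occurs for semialgebraic $C$. Then $P$ is semialgebraic by the Tarski–Seidenberg theorem, hence a finite union of locally closed sets.

Call $B\subseteq C^2$ **negligible** iff for every $\eta>0$ there is an $f\in\mathcal X(C)$ with $0\le f\le\eta$ and $s_f<-1$ on $B$.

**Lemma 4.3.** *Every compact subset of $P$ is negligible.*

*Proof.* Let $f_m\in\mathcal X(C)$ with $0\le f_m\le\eta_m$ and $\sum\eta_m\le1/2$. Then $f=2\sum f_m$ fulfills
$$s_f\le2s_{f_m}+1\quad\text{for each }m.\tag{6}$$
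Hence countable unions of negligible sets are negligible.

Write $z=(x+y)/2$. We show by induction on $k\le n$ that a compact $B\subseteq P$ is negligible if $d(z)\le k$ on $B$. For $k=0$ the set is empty.

Let $k\ge1$. Take $w$ from Lemma 3.3, for the indicator function of $C$, and put $w(x)=w(x,1)$. The sets $B_m=\{(x,y)\in B:w(z)\ge1/m\}$ are compact. By (1) we have $w(x)=0$ for all $(x,y)\in B$.

The function $w$ is the infimum of its affine majorants. Given $\delta>0$, compactness thus provides a minimum $q$ of finitely many affine functions with $q\ge w$ on $C$ and $q(x)<\delta$ for all $(x,y)\in B_m$. The convex function $f=\delta^{-1/2}\max(\delta-q,0)$ fulfills $0\le f\le\sqrt\delta$. On $B_m$, concavity of $q$ gives
$$s_f(x,y)\le-2\delta^{-1/2}\big(q(z)-q(x)\big)\le-2\delta^{-1/2}(1/m-\delta).$$
So each $B_m$ is negligible, and therefore so is their union.

Choose a small $f_1\ge0$ with $s_{f_1}<-1$ on this union. The set $B\cap\{s_{f_1}\ge-1\}$ is compact, and $d(z)\le k-1$ on it. By induction there is a small $f_2\ge0$ with $s_{f_2}<-1$ there. By (6), the function $2(f_1+f_2)$ has slope less than $-1$ on $B$. ∎

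*Proof of Theorem 4.1.* i) Write $P$ as an increasing union of compact sets $P_m$. For each $m$, consider the following three conditions on $f\in\mathcal X(C)$:

- $s_f<-m$ on $P_m$;
- $f'(x;v)+f'(x;-v)<1/m$ whenever $x\pm v\in C$;
- $f(x+v)+f(x-v)>2f(x)$ whenever $x\pm v\in C$ and $|v|\ge1/m$.

Each defines an open set, by compactness. The first set is dense: to a function of oscillation $c$, add $m+c$ times a small function from Lemma 4.3. The second contains all smooth members. The third is dense because we may add a small multiple of $|\cdot|^2$.

A function that fulfills all these conditions for all $m$ is strictly convex and has property b) of Lemma 2.1. At each $x$ it has two-sided derivatives in all directions of $L(x)$. So it has property a) by [13, Theorem 25.2].

ii) We use Hurewicz's theorem [8, Theorem 21.18]: if an analytic subset $P$ of a Polish space is not $F_\sigma$, then there is a Cantor set $K$ for which $Q=K\setminus P$ is countable and dense in $K$. We apply it in $C^2$.

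For $q=(x,y)\in Q$ put $s^-_f(q)=-f'(x;x-y)$. Since $y\in F(x)$, the numbers $s_f^-(q)\le s_f(q)$ are finite, and $s^-_f(q)$ is lsc in $f$. Hence
$$U_{q,m}=\{f:\ s^-_f(q')>s_f(q)-1/m\text{ for some }q'\in Q\text{ with }0<|q'-q|<1/m\}$$
is open. It contains all smooth members, because $Q$ has no isolated points. So the intersection of all $U_{q,m}$ is residual.

Let $f$ lie in this intersection. Choose $c\in\mathbb R$ such that $Q_c=\{q\in Q:s_f(q)>c\}$ is nonempty. The set $Q_c$ has no isolated points, so its closure is uncountable and contains a point of $K\setminus Q\subseteq P$. At this end pair $s_f\ge c$ by upper semicontinuity. By Lemma 2.1, $f$ is not hereditarily essentially smooth. ∎

### 4.2 Two convex bodies

The meagre set in Theorem 4.1 ii) can be empty. The following body is modelled on the Lelek fan [10], a bundle of segments whose endpoints are dense in it.

**Theorem 4.4.** *There is a compact convex set $C\subseteq\mathbb R^3$ with nonempty interior such that no member of $\mathcal X(C)$ is hereditarily essentially smooth.*

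By Theorem 3.1, the same set carries lsc hereditarily Legendre functions of arbitrarily small oscillation.

*Proof.* For $\omega\in\{0,1\}^{\mathbb N}$ put
$$\alpha(\omega)=\sum_{i\ge1}\omega_i3^{-i},\qquad\theta(\omega)=(\cos\alpha(\omega),\sin\alpha(\omega)),\qquad b(\omega)=\sum_{i\ge1}\frac{\omega_i}i .$$
The mapping $\theta$ is continuous and injective, and $b$ is lsc. So
$$T=\{(\theta(\omega),t):\ b(\omega)\le t\le2\}$$
is compact. Its convex hull $C$ is compact and contains four affinely independent points.

The points $\theta(\omega)$ are extreme points of the unit disc. For $b(\omega)\le2$, the vertical line over $\theta(\omega)$ therefore meets $C$ exactly in $\{\theta(\omega)\}\times[b(\omega),2]$.

Let $f\in\mathcal X(C)$ and $f_\omega(t)=f(\theta(\omega),t)$. Fix $c<f_0(1)-f_0(0)$, where $0$ is the zero sequence. Call $\omega$ *good* iff it has finitely many ones and
$$f_\omega(1)-f_\omega(t)>c\,(1-t)\quad\text{for some }t\in[b(\omega),1).\tag{7}$$
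The zero sequence is good.

Let $\omega$ be good and $\eta>0$. By convexity, (7) persists when $t$ is increased towards $1$. So we may assume $t>\max(b(\omega),1-\eta)$. For large $N$, define $\omega^N$ by adding ones to $\omega$ at the places $N,N+1,\dots$ for as long as the value of $b$ stays at most $t$.

The harmonic series diverges, so this process stops, and $t-1/N<b(\omega^N)\le t$. Moreover $\omega^N\to\omega$. By continuity of $f$, for large $N$ the sequence $\omega^N$ is good and $b(\omega^N)>1-\eta$.

Iterating, we obtain coordinatewise increasing good sequences $\omega^{(j)}$ with $b(\omega^{(j)})\to1$. Their limit $\omega$ has $b(\omega)=1$ by monotone convergence. By (7) and convexity,
$$f_{\omega^{(j)}}(t)-f_{\omega^{(j)}}(1)\ge c\,(t-1)\qquad(1\le t\le2).$$
By continuity the same holds for $f_\omega$. Thus $s_f\ge c$ at the end pair $((\theta(\omega),1),(\theta(\omega),2))$, and Lemma 2.1 completes the proof. ∎

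The meagre set can also be dense. So the $F_\sigma$-condition decides what is typical, but it is not necessary for existence. We do not have an exact criterion for existence.

**Example 4.5.** Let $\theta_1,\theta_2,\dots$ be distinct and dense in the unit circle $S$, and let $S'=S\setminus\{\theta_j:j\ge1\}$. Put $b(\theta_j)=-2^{-j}$ and $b=0$ on $S'$. Let $C$ be the convex hull of the compact set $T=\{(\theta,t):\theta\in S,\ b(\theta)\le t\le1\}$.

The pair $((\theta,0),(\theta,1))$ is an end pair iff $\theta\in S'$. By Baire's theorem $S'$ is not $F_\sigma$, so neither is $P$. We show that the hereditarily Legendre functions are nevertheless dense in $\mathcal X(C)$.

By Detail 3, $P$ is the union of compact sets $P_1\subseteq P_2\subseteq\cdots$ and of
$$R=\{((\theta,0),(\theta,t)):\ \theta\in S',\ 0<t\le1\}.$$
Choose $r_m\downarrow0$ with $2r_m<|\theta_i-\theta_j|$ for $i<j\le m+1$, and put
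$$K_m=\{\theta\in S:\ |\theta-\theta_j|\ge r_m\text{ for all }j\le m\}.$$
Every $\theta\in S'$ lies in infinitely many $K_m$. Otherwise $|\theta-\theta_{j_m}|<r_m$ with $j_m\le m$ for all large $m$. This forces $j_m=j_{m+1}$, and hence $\theta=\theta_{j_m}$.

For $(p,t)\in C$ consider the convex function
$$e(p,t)=\max\Big(0,\ 2^{-m}-t-\kappa\min_{\theta\in K_m}(1-\langle p,\theta\rangle)\Big).$$
For large $\kappa$ it vanishes on the segments over $\theta_1,\dots,\theta_m$. It is then at most $2^{1-m}$ on $T$, and hence on $C$. For $\theta\in K_m$ its slope at $((\theta,0),(\theta,1))$ is $-1$.

Approximating $e$, we find a smooth $e_m$ with slope below $-1/2$ at these pairs. Lemma 4.3 and approximation give a smooth $f_m$ with slope below $-1$ on $P_m$. Both can be taken of supremum norm at most $2^{2-m}$. Put
$$E=|\cdot|^2+\sum_m(e_m+f_m).$$

This function is continuous and strictly convex. At each end pair, infinitely many terms have slope below a fixed negative number, while the slope of any term or tail is at most twice its norm. This gives b) of Lemma 2.1. For $x\pm v\in C$, the nonnegative number $E'(x;v)+E'(x;-v)$ is at most four times the norm of any tail, so it is zero. This gives a).

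Thus $E$ is hereditarily Legendre. So is $f+\eta E$ for every smooth $f$ and every $\eta>0$, and these functions are dense.

## Appendix: Elaborated details

**Detail 1.** *$Z_A$ is real analytic on $\Omega$.* The function has the form $Z_A(p)=\int e^{a(p)}\,d\sigma(a)$, with a positive measure $\sigma$ on the real affine functions. Each point of $\Omega$ is interior to a simplex whose vertices $p_r$ lie in $\Omega$. At complex points with real part in this simplex, the modulus of the integrand is at most $\sum_re^{a(p_r)}$, which is integrable. So the integral is holomorphic near the given point and may be differentiated under the integral sign.

**Detail 2.** *In the proof of Lemma 3.6, each $\ell\in\Lambda_i(A)$ lies in $\Lambda_i(A_j)$ for large $j$.* Choose $\delta\in(0,1/2)$ with $\ell\le(1-2\delta)g_i$ on $A$. The function $\varphi=(1-\delta)g_i-\ell$ is convex and lsc, and
$$\varphi(y)\ge\delta(1+|y|)\qquad(y\in A).\tag{8}$$
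If the assertion fails, then along a subsequence there are $y_j\in A_j$ with $\varphi(y_j)<0$. A cluster point $y$ of the $y_j$ would lie in $A$ and fulfill $\varphi(y)\le0$, contradicting (8).

So $|y_j|\to\infty$, and we may assume that $(y_j-x_j)/|y_j-x_j|\to v\in L(x)$. The numbers $\varphi(x_j)$ are bounded above, since the $g(x_j)$ are. By convexity $\varphi$ has a common upper bound on the segments $[x_j,y_j]$. By lower semicontinuity this bound holds on the ray $x+[0,\infty)v\subseteq A$. This again contradicts (8).

**Detail 3.** *In Example 4.5, $P\setminus R$ is contained in an $F_\sigma$-subset of $P$.* A convex body in $\mathbb R^3$ has only countably many two-dimensional faces, since their relative interiors are disjoint open subsets of its boundary. By Remark 4.2, the end pairs with $d((x+y)/2)\ge2$ thus form an $F_\sigma$-set.

For all other end pairs, $x$ is an extreme point by (1), so $x\in T$. Outside $R$ they are covered by the following three sets of pairs $(x,y)\in C^2$:

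- $x\in T$, and $y$ is not on the vertical line through $x$;
- $x\in S\times\{1\}$ and $y\ne x$;
- $x=(\theta_j,b(\theta_j))$ for some $j$, and $y\neq x$.

Each of these is an $F_\sigma$-subset of $P$.
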